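# Exact pure-state thresholds for zero-error communication and pseudo-telepathy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared entanglement can raise the number of messages that one use of a classical channel carries without error, and any state which does so also wins a pseudo-telepathy game. We determine which finite-dimensional pure states have each ability, given one copy and general measurements. A state with Schmidt amplitudes $s_0\ge s_1\ge\cdots$ improves zero-error communication over some classical channel if and only if $s_0^2<s_1^2+s_2^2+\cdots$. It wins some pseudo-telepathy game if and only if $s_0<s_1+s_2+\cdots$. These conditions are the two ends of a sequence of exact thresholds, one for each list size in zero-error list decoding. We also construct mixed states which win with certainty games of arbitrarily small classical value, although no number of copies improves zero-error communication over any classical channel.

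---

Entanglement allows two separated parties to do with certainty some things which classical parties can only do with a risk of failure. One example is winning a pseudo-telepathy game [1]. Another was found by Cubitt, Leung, Matthews and Winter [2] in Shannon's theory of zero-error coding [3]. From any proof of the Kochen–Specker (KS) theorem [4], they built a classical channel over which a maximally entangled state increases the number of perfectly decodable messages. Their construction needs Schmidt rank at least three. They also showed that every such advantage gives a pseudo-telepathy game, and asked for a better account of how the three phenomena are related.

Our main result says exactly how far the entanglement in their construction can be weakened, among finite-dimensional pure states. Suppose that Alice and Bob share one copy of

$$|\psi\rangle=\sum_{i=0}^{d-1}s_i|ii\rangle,\qquad s_0\ge\dots\ge s_{d-1}>0,\quad d\ge2, \tag{1}$$

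and may perform general measurements (POVMs). Then $\psi$ improves zero-error communication over some channel if and only if $s_0^2<1/2$. It wins some pseudo-telepathy game if and only if $s_0<\sum_{i\ge1}s_i$. For two qutrits, pseudo-telepathy is thus possible when $s_0,s_1,s_2$ are the sides of a non-degenerate triangle, and a zero-error advantage is possible when that triangle is acute.

The closest earlier work gives partial conditions. Brassard, Méthot and Tapp [5] ruled out pseudo-telepathy when one party holds a qubit. For maximally entangled states, Renner and Wolf [6] related pseudo-telepathy to KS sets, and Mančinska, Scarpa and Severini [7] extended this relation and obtained further zero-error separations from it. Renner, Lobo, Konderak, Augusiak and Acín [8] used antidistinguishability to find sufficient conditions on the Schmidt coefficients for full nonlocality, and hence for pseudo-telepathy. They showed that some entangled pure states fail in every dimension, and that enough copies of any entangled pure state succeed. Lalonde [9] and Mančinska [10] study the complementary question of which entanglement a *given* game or channel requires. Here the state is fixed and the task is free.

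We begin by extending the KS basis sets of [2] to arbitrary states and to list decoding. Next we find the pure-state threshold for every list size, and deduce the threshold for pseudo-telepathy. Finally we turn to mixed states, where the gap between the two tasks can persist for any number of copies.

All alphabets, games and Hilbert space dimensions are finite. The *hyperedge* of an output $y$ of a channel $\mathcal N$ is the set of inputs $x$ with $\mathcal N(y|x)>0$. In zero-error decoding with *list size* $L$ [11], Bob names at most $L$ messages, and Alice's message must be among them with certainty. Ordinary zero-error communication is the case $L=1$. An unassisted code assigns an input to each message so that no hyperedge contains the inputs of $L+1$ messages. Shared randomness makes no difference, since its value can be fixed.

We say that a state $\rho_{AB}$ *helps at list size $L$* if, for some channel $\mathcal N$ and some $q$, one use of $\mathcal N$ carries $q$ messages with one copy of $\rho$ but not without it. We call $\rho$ *pseudo-telepathic* if local measurements on it win with certainty some two-player game that has no perfect classical strategy.

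***State-assisted zero-error communication.*** To send message $m$, Alice measures a POVM $\{E^{(m)}_x\}$ and puts the outcome $x$ into the channel. Bob is left with the unnormalised *residual state*

$$\beta^{(m)}_x=\operatorname{Tr}_A\big[(E^{(m)}_x\otimes\mathbb 1)\rho\big].$$

The outcome is *possible* if $\beta_x^{(m)}\neq0$. Bob then obtains his list from a POVM chosen according to the channel output.

Non-zero positive operators $\beta_1,\dots,\beta_k$ are *antidistinguishable* [12] if there is a POVM each of whose elements $F$ satisfies $\operatorname{Tr}F\beta_j=0$ for at least one $j$. In other words, every outcome excludes one of the states. For two states this is orthogonality. The property survives adding operators to the family, rescaling them, or replacing each $\beta_j$ by a non-zero positive $\gamma_j\le\beta_j$.

Call a finite family of POVMs for Alice a *$\mathrm{KS}_L$ set for $\rho$* if every selection of one possible outcome from each POVM yields an antidistinguishable subfamily of at most $L+1$ residual states. For $L=1$, basis measurements and a maximally entangled state, this is a KS basis set in the sense of [2].

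**Theorem 1.** *A state $\rho$ helps at list size $L$ if and only if it has a $\mathrm{KS}_L$ set.*

*Proof.* Suppose that $\rho$ has no $\mathrm{KS}_L$ set, and take any assisted code. We can select a possible outcome $x_m$ for each message so that no $L+1$ of the selected residual states are antidistinguishable. Suppose that the inputs $x_m$ of $L+1$ messages lay in the hyperedge of some $y$. Each outcome of Bob's POVM for $y$ is a list which omits one of these messages, so it has probability zero on that message's selected state. These states would then be antidistinguishable. Hence $m\mapsto x_m$ is an unassisted code of the same size.

Conversely, take a $\mathrm{KS}_L$ set of $q$ POVMs, repeating some if necessary so that $q\ge L+1$. Define a channel whose inputs are the pairs $(m,x)$, where $x$ is a possible outcome of the $m$th POVM. Its hyperedges are of two kinds:

1. for each set of $L$ values of $m$, all the inputs with those values;
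2. each set of $L+1$ inputs with distinct values of $m$ and antidistinguishable residual states.

The output is a uniformly random hyperedge containing the input.

With $\rho$, Alice measures the $m$th POVM and inputs $(m,x)$. An output of the first kind already gives Bob a list of size $L$. An output of the second kind leaves $L+1$ candidates, and he excludes one by measuring. So $q$ messages can be sent.

Now consider an unassisted code with $q$ messages. If two codewords had the same value of $m$, they would lie in a hyperedge of the first kind together with any $L-1$ other codewords. The code must therefore select exactly one outcome from each POVM. By the $\mathrm{KS}_L$ property, some $L+1$ codewords then form a hyperedge of the second kind, a contradiction. ∎

***The threshold for pure states.*** For the state (1), put $\ell=\min\{L,d-1\}$. Call positive numbers $\theta_1,\dots,\theta_{d-1}$ *admissible* if the $\ell$ largest of them sum to at most $1$, and define

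$$T_L=\min_{\theta\ \text{admissible}}\ \sum_{i=1}^{d-1}\frac{s_i^2}{\theta_i}.$$

The minimum is attained because every $\theta_i\le1$ and the sum diverges as any $\theta_i\to0$. It is non-decreasing in $L$. Its extreme values are

$$T_1=\sum_{i\ge1}s_i^2=1-s_0^2,\qquad T_L=\Big(\sum_{i\ge1}s_i\Big)^2\quad\text{for }L\ge d-1. \tag{2}$$

The second formula is the Cauchy–Schwarz inequality, with equality at $\theta_i\propto s_i$.

**Theorem 2.** *The pure state (1) helps at list size $L$ if and only if $s_0^2<T_L$. In particular, it increases the one-shot zero-error capacity of some classical channel if and only if $s_0^2<1/2$.*

The impossibility half uses a rule for selecting outcomes. Its treatment of ties follows the qubit argument of [5]. Identify $\mathbb C^{d-1}$ with $\mathbb R^{2d-2}$, and let $\mathcal K$ consist of the open unit ball together with the unit vectors whose first non-zero real coordinate is positive. Then

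$$\kappa+\langle\zeta|z\rangle\neq0\qquad\text{for all }\zeta,z\in\mathcal K\text{ and }\kappa\ge1. \tag{3}$$

Indeed, equality would force $\zeta$ and $z$ to be opposite unit vectors, and $\mathcal K$ contains no such pair.

**Lemma 3.** *Let finitely many pairs $(a_b,\xi_b)\in\mathbb C\times\mathbb C^{d-1}$, with the $a_b$ not all zero, satisfy*

$$\sum_b\|\xi_b\|^2\le\sum_b|a_b|^2,\qquad\sum_b\bar a_b\,\xi_b=0.$$

*Then $a_b\ne0$ and $\xi_b/a_b\in\mathcal K$ for some $b$.*

*Proof.* If $\|\xi_b\|<|a_b|$ for some $b$, we are done. Otherwise $\|\xi_b\|=|a_b|$ for all $b$. The unit vectors $z_b=\xi_b/a_b$, for $a_b\ne0$, then satisfy $\sum_b|a_b|^2z_b=0$. They cannot all have a negative first non-zero coordinate. ∎

*Proof of Theorem 2.* Let $\sigma=\operatorname{diag}(s_0^2,\dots,s_{d-1}^2)$ be Bob's reduced state. The residual states of any POVM sum to $\sigma$. Conversely, every decomposition $\sigma=\sum_x\beta_x$ into positive operators arises in this way [13], from the POVM $E_x=(\sigma^{-1/2}\beta_x\sigma^{-1/2})^T$. By Theorem 1, we must decide when a $\mathrm{KS}_L$ set exists.

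*(a) Suppose that $s_0^2<T_L$.* We first prove the following claim.

> For every Hermitian $H\neq0$ with $\operatorname{Tr}H\sigma=0$, there is an antidistinguishable set of at most $L+1$ pure states $v$, all with $\langle v|H|v\rangle>0$.

Let $h_0\ge\dots\ge h_{d-1}$ be the eigenvalues of $H$, with orthonormal eigenvectors $f_i$. Since $\sigma$ has full rank, $h_0>0$, and we may rescale so that $h_0=1$. If $h_1\ge0$, the orthogonal pair $(f_0\pm f_1)/\sqrt2$ proves the claim.

Otherwise write $h_i=-1/\theta_i$ for $i\ge1$, so that $\theta_1\ge\dots\ge\theta_{d-1}>0$. The trace of a product of Hermitian matrices is at most the inner product of their ordered spectra, so

$$0=\operatorname{Tr}H\sigma\le s_0^2-\sum_{i\ge1}\frac{s_i^2}{\theta_i}.$$

As $s_0^2<T_L$, the numbers $\theta_i$ are not admissible. That is, $t:=\theta_1+\dots+\theta_\ell>1$. Let $\eta$ be a primitive $(\ell+1)$th root of unity, and for $j=0,\dots,\ell$ put

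$$v_j=f_0-\sum_{i=1}^{\ell}\frac{\theta_i}{t}\,\eta^{ij}f_i,\qquad w_j=\frac1{\sqrt{\ell+1}}\sum_{i=0}^{\ell}\eta^{ij}f_i.$$

Then $\langle v_j|H|v_j\rangle=1-1/t>0$ and $\langle w_j|v_j\rangle=0$. The $w_j$, together with the $f_i$ for $i>\ell$, form an orthonormal basis in which every outcome excludes some $v_j$. This proves the claim. (The $v_j$ form a circulant set. Antidistinguishability of such sets is characterised in [14], also by a polygon inequality.)

Each set supplied by the claim works for an open neighbourhood of $H$, and the unit sphere of $\{H:\operatorname{Tr}H\sigma=0\}$ is compact. So there are finitely many antidistinguishable sets $V_1,\dots,V_n$, each of at most $L+1$ pure states, such that every non-zero $H$ in this space is positive on all members of some $V_k$.

Take any *transversal* $(u_1,\dots,u_n)\in V_1\times\dots\times V_n$. Then $\sigma$ lies in the convex hull of the projectors $|u_k\rangle\langle u_k|$. If it did not, a separating hyperplane would give a Hermitian $G$ with $\langle u_k|G|u_k\rangle<\operatorname{Tr}G\sigma$ for every $k$. The operator $H=G-(\operatorname{Tr}G\sigma)\mathbb 1$ would satisfy $\operatorname{Tr}H\sigma=0$ and be negative on a member of every $V_k$, which is impossible. For each transversal, Alice therefore has a POVM whose normalised residual states all belong to that transversal.

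These POVMs form a $\mathrm{KS}_L$ set. Select a possible outcome from each, and let $\mathcal A$ be the set of selected pure states. If no $V_k$ were contained in $\mathcal A$, some transversal would avoid $\mathcal A$ entirely. But the state selected from that transversal's POVM belongs to $\mathcal A$. Hence $V_k\subseteq\mathcal A$ for some $k$, as required.

*(b) Suppose that $s_0^2\ge T_L$.* Fix an optimal $\theta$, put $R=\operatorname{diag}(\sqrt{\theta_1},\dots,\sqrt{\theta_{d-1}})$, and split Bob's space as $\mathbb C\oplus\mathbb C^{d-1}$ in the Schmidt basis.

Given a POVM for Alice, decompose all its residual states into rank-one terms $|u_b\rangle\langle u_b|$, and write $u_b=(a_b,R\xi_b)$. These terms sum to the diagonal matrix $\sigma$, so

$$\sum_b|a_b|^2=s_0^2,\qquad\sum_b\|\xi_b\|^2=T_L,\qquad\sum_b\bar a_b\,\xi_b=0.$$

By Lemma 3, some residual state dominates a positive multiple of $|v\rangle\langle v|$, where $v=(1,Rz)$ and $z\in\mathcal K$. Select that outcome. It remains to show that vectors $v_j=(1,Rz_j)$, with $z_0,\dots,z_L\in\mathcal K$ not necessarily distinct, are never antidistinguishable.

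Let $\Pi$ project onto the span of the vectors $R(z_j-z_0)$. Its rank is at most $\ell$, so admissibility gives $\operatorname{Tr}\Pi R^2\le1$. The vector $c=(\mathbb 1-\Pi)Rz_j$ is the same for all $j$. With $\kappa=\sqrt{1+\|c\|^2}$ and the unit vector $e=(1,c)/\kappa$, we have

$$v_j=\kappa e+(0,\Pi Rz_j).$$

Take any POVM for Bob and decompose its elements into rank-one terms $|w_b\rangle\langle w_b|$. Let $w_b'$ be the component of $w_b$ in $\mathbb C^{d-1}$, and now put $a_b=\langle e|w_b\rangle$ and $\xi_b=R\Pi w_b'$. From $\sum_b|w_b\rangle\langle w_b|=\mathbb 1$ we obtain

$$\sum_b|a_b|^2=1,\qquad\sum_b\|\xi_b\|^2=\operatorname{Tr}\Pi R^2\le1,\qquad\sum_b\bar a_b\,\xi_b=\frac{R\Pi c}{\kappa}=0.$$

A second use of Lemma 3 gives a $b$ with $a_b\neq0$ and $\zeta=\xi_b/a_b\in\mathcal K$. By (3),

$$\langle w_b|v_j\rangle=\bar a_b\big(\kappa+\langle\zeta|z_j\rangle\big)\ne0\qquad\text{for every }j.$$

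The outcome containing this term excludes none of the $v_j$. Thus there is no $\mathrm{KS}_L$ set. ∎

It follows that a pure state needs strictly more than one ebit of entanglement entropy to give an ordinary zero-error advantage, since this entropy is at least $-\log_2s_0^2$. The bound is sharp. For every small $\delta>0$, the two-qutrit state with squared amplitudes $(\tfrac12-\delta,\tfrac12-\delta,2\delta)$ helps, and it tends to a Bell pair as $\delta\to0$. Theorem 2 also counts the copies needed: $\psi^{\otimes n}$ helps at list size one exactly when $s_0^{2n}<1/2$.

Different list sizes give different thresholds. If $s_1=\dots=s_{d-1}$ and $L\le d-1$, the mean of any admissible $\theta$ is at most $1/L$. Convexity of $1/x$ then gives $T_L=L(1-s_0^2)$, attained at $\theta_i=1/L$. Such a state helps at list size $L$ exactly when $s_0^2<L/(L+1)$.

***Consequences for pseudo-telepathy games.*** Proposition 3 of [2] turns a zero-error advantage into a pseudo-telepathy game. Once lists are allowed, there is a converse. The link between antidistinguishability and perfect strategies on which it rests also appears in [8].

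**Proposition 4.** *A state is pseudo-telepathic if and only if it helps at some list size.*

*Proof.* Suppose that $\rho$ helps at no list size, and that measurements on it win a game with certainty. By Theorem 1, with $L$ equal to the number of Alice's questions, we can select a possible answer to each of her questions so that the whole family of selected residual states is not antidistinguishable. Each of Bob's POVMs then has an outcome with non-zero probability on all of these states. Let both players give these answers deterministically. Every resulting pair of answers has non-zero probability in the quantum strategy, so this classical strategy is also perfect.

Conversely, take a $\mathrm{KS}_L$ set of $q$ POVMs. The verifier sends Alice an index $m\in\{1,\dots,q\}$ and sends Bob a selection $g$ of one possible outcome from each POVM, chosen independently and uniformly. Alice returns a possible outcome $x$ of the $m$th POVM, and Bob returns an index $m'$. They lose only if $m'=m$ and $x=g(m)$.

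With $\rho$, Alice measures the $m$th POVM. The states selected by $g$ are antidistinguishable, and Bob reports the index of one that his measurement excludes. They never lose. A deterministic strategy for Alice is itself a selection $g$. If Bob receives this $g$ and answers $m'$, they lose when Alice receives $m'$. ∎

Combining Proposition 4 with Theorem 2 and (2), we obtain:

**Theorem 5.** *The pure state (1) is pseudo-telepathic if and only if $s_0<s_1+\dots+s_{d-1}$.* ∎

For $d=2$ the inequality always fails, in agreement with [5]. The two tasks separate already at $d=3$. The state

$$\frac{3|00\rangle+2|11\rangle+2|22\rangle}{\sqrt{17}}$$

is pseudo-telepathic because $3<2+2$. One copy improves the one-shot zero-error capacity of no classical channel, because $9>4+4$.

The separation grows with the dimension. For $d\ge4$, take $s_0^2=1-2/d$ and make the other amplitudes equal. Then $(\sum_{i\ge1}s_i)^2=2(d-1)/d>s_0^2$, so the state is pseudo-telepathic, although its entanglement entropy tends to zero as $d$ grows. An ordinary zero-error advantage requires more than $d/4$ copies of it, since $(1-2/d)^n\ge1/2$ for $n\le d/4$.

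***Mixed states and many copies.*** Enough copies of an entangled pure state always help. For mixed states this fails, even in the presence of very strong pseudo-telepathy.

**Theorem 6.** *For every $L\ge1$ and $\varepsilon>0$ there is a finite-dimensional mixed state $\omega$ with the following properties.*

1. *One copy of $\omega$ wins with certainty a game whose classical value is below $\varepsilon$.*
2. *For every $n$, the state $\omega^{\otimes n}$ helps at no list size up to $L$, whichever party is the sender.*

*Proof.* Put $r=L+1$. The $k$-fold parallel repetition of the magic square game is won with certainty using a maximally entangled state $\Phi$ of rank $D=4^k$ [1]. Its classical value tends to zero with $k$, as it does for every two-player game of classical value below one [15]. Choose $k$ so that this value is below $\varepsilon/r^2$.

Let $\mathcal E$ be the quantum channel which places its input in a uniformly random one of $r$ registers of dimension $D$, and fills the others with maximally mixed states. The position is not recorded. Put $\omega=(\mathcal E\otimes\mathcal E)(\Phi)$.

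Modify the repeated game so that each player gives $r$ answers, and they win if some answer of Alice's wins together with some answer of Bob's. Applying the original measurements to every register of $\omega$ wins with certainty. A classical strategy of value $p$ gives one of value at least $p/r^2$ for the unmodified game, by having each player pick one answer at random. Hence $p<\varepsilon$.

Now let the parties share $\omega^{\otimes n}$. Each normalised residual state of Bob has the form $\mathcal E^{\otimes n}(\tau)$, for a density matrix $\tau$ on $(\mathbb C^D)^{\otimes n}$. Take any $r$ such matrices $\tau_1,\dots,\tau_r$. Arrange Bob's registers in $r$ rows, with one column for each copy of $\omega$. Keeping only the term in which all $n$ inputs land in row $j$ gives

$$\mathcal E^{\otimes n}(\tau_j)\ \ge\ \gamma\;\mathbb 1\otimes\cdots\otimes\tau_j\otimes\cdots\otimes\mathbb 1\ \ge\ \gamma\;\tau_1\otimes\cdots\otimes\tau_r,$$

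where $\gamma=(rD^{r-1})^{-n}$ and the tensor factors are the rows. Every POVM has an outcome of non-zero probability on $\tau_1\otimes\cdots\otimes\tau_r$, and that outcome excludes none of the $r$ residual states. So no family of at most $L+1$ residual states is antidistinguishable, and Theorem 1 applies. The state is symmetric under exchange of the parties. ∎

The channel in this theorem may itself be a tensor power. An unlimited supply of $\omega$ therefore leaves every asymptotic zero-error capacity unchanged as well.

We have no closed formula for general mixed states, but the separating hyperplanes used above lead to an exact test. This contrasts with the question of whether a given game has a perfect finite-dimensional strategy, which is undecidable [16].

**Proposition 7.** *Given $L$ and a finite-dimensional state $\rho$ with algebraic entries, it is decidable whether $\rho$ helps at list size $L$, and whether it is pseudo-telepathic.*

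*Proof.* Restrict Alice's space to the support of $\rho_A$. If its dimension $d_A$ is one, both answers are negative. Otherwise, given an ordered basis $(H_1,H_2,\dots)$ of the traceless Hermitian matrices, call a vector $a\ne0$ *positive* if the first non-zero term of the sequence $\langle a|H_k|a\rangle$ is positive. Such a term exists because $d_A\ge2$. We claim that $\rho$ has no $\mathrm{KS}_L$ set if and only if, for some ordered basis, no $L+1$ positive vectors have antidistinguishable residual states.

Suppose that such a basis exists. Decompose any POVM into rank-one terms. Their sequences sum to zero, so one of the terms is positive. Selecting the outcome containing it shows that there is no $\mathrm{KS}_L$ set.

Conversely, suppose that there is no $\mathrm{KS}_L$ set. By Tychonoff's theorem, we can select an element from every rank-one POVM simultaneously, so that no $L+1$ selected elements have antidistinguishable residual states. The convex hull $C$ of the rank-one projectors whose rays are never selected does not contain $\mathbb 1/d_A$. Choose a traceless $H_1\ne0$ with $\operatorname{Tr}H_1\tau\le0$ on $C$. Repeat inside the hyperplane $\operatorname{Tr}H_1\tau=0$, with the part of $C$ lying in it, and continue until an orthogonal basis is obtained. For this basis no unselected ray is positive. This proves the claim.

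Antidistinguishability of $L+1$ states can be witnessed by a POVM with $L+1$ outcomes. The criterion is therefore a first-order statement about real numbers with algebraic coefficients, and such statements are decidable [17].

Finally, by Carathéodory's theorem, the identity on Bob's $d_B$-dimensional space is a non-negative combination of at most $d_B^2$ elements of any POVM. Every antidistinguishable family thus contains an antidistinguishable subfamily of at most $d_B^2$ states. By Theorem 1 and Proposition 4, testing $L=d_B^2$ decides pseudo-telepathy. ∎

***Conclusion.*** For a fixed finite-dimensional state, having a generalised KS set, being pseudo-telepathic and helping at some list size are equivalent. An advantage in ordinary zero-error communication is a strictly stronger requirement. For pure states, the largest Schmidt amplitude must be smaller than the $\ell_1$ norm of the others in the first case, and smaller than their $\ell_2$ norm in the second.

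Several questions remain. Our channels come from a covering argument and may be very large. How must their size grow as $s_0^2$ approaches $1/2$? Our construction also uses POVMs. Do the same thresholds hold for projective measurements on the Schmidt supports, without ancillas? Lastly, by what factor can a given helpful state multiply the number of zero-error messages?
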